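\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumptionC}{Assumption (C)}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Iopt}{\mathcal I^\star}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmu}{\underline{\mu}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Ranked Elimination: Matching the Best Agent\\ Without Knowing Its Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a meta-learner that divides its rounds among $K$ learning agents, each acting in its own environment. The Meta-Frieren guarantee of Arsenyan and Dalalyan needs a regret bound for every agent, and its leading term adds up the learning costs of all optimal agents. We propose a rule that needs no such bound. Apart from the cost of one visit per agent, its regret is at most $(1+\eps)C^\star\sqrt T$, where $C^\star$ is the smallest realized regret coefficient of an agent, confidence radii included. This inequality may fail at some horizons. For agents that learn from their own observations, these horizons meet only $O_\eps(\log(2K)\log(2C^\star))$ dyadic blocks in expectation, whatever the gaps. We prove that this number has the optimal order. We also give two bounds valid at all horizons, and show that no rule with the first property can improve their remainders by more than logarithmic factors. The upper bounds extend to other rates than $\sqrt T$ and apply to GP-UCB and Feel-Good Thompson Sampling agents.
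\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the following allocation problem. A meta-learner has $K$ agents at its disposal, each attached to an environment. In every round it activates one of them. That agent sees a context, acts, and learns from a noisy reward. The meta-learner would like to do as well as an oracle that activates the best agent from the start.

Hyperparameter optimization over several model classes is a typical example, with one optimizer per class. Two features of this example matter here. First, the regret bounds of the optimizers involve quantities, such as information gains, that are rarely known precisely. Second, several classes may be rich enough to reach the optimal value, and their optimizers may learn at very different speeds. One would then like to pay only for the fastest of them.

\citet{arsenyan2026} study this problem with an optimistic rule, Meta-Frieren, which takes as input a valid regret bound $B_i$ for each agent $i$. Their Theorem~1 states that, with high probability and for all $T$, the regret satisfies
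\begin{equation}\label{eq:source}
\Reg(T)\le \max_{\|\mathbf u\|_1\le T}\sum_{i\in\Iopt}B_i(u_i)
+\sum_{i\notin\Iopt}\big(\bar n_i\Delta_i+B_i(\bar n_i)\big).
\end{equation}
Here $\Iopt$ is the set of optimal indices, $\Delta_i$ is the gap of index $i$, and $\bar n_i\le T$ is the number of visits needed to bring its confidence width below $\Delta_i$. When $B_i(n)=C_i\sqrt n$, the leading term is about $(T\sum_{i\in\Iopt}C_i^2)^{1/2}$, whereas the oracle pays at most $C^\star\sqrt T$ with $C^\star=\min_{i\in\Iopt}C_i$. When the $C_i$ are unknown, the frequentist guarantees that we are aware of are of order $(C^\star)^2\sqrt{KT}$ or larger.

We propose a rule, called Ranked Elimination, that is not given the $B_i$ and still satisfies
\begin{equation}\label{eq:informal}
\Reg(T)\le(1+\eps)\,C^\star\sqrt T+\Gamma .
\end{equation}
In this inequality, $C^\star$ is computed from the realized regrets and the confidence radii, and $\Gamma$ is the cost of one visit per agent. The leading term has no factor $\sqrt K$ or $\sqrt{|\Iopt|}$, and there are no inverse gaps.

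No rule can satisfy \eqref{eq:informal} at every horizon. Our main result determines how often it has to fail. If each agent learns from its own observations, the failures of Ranked Elimination occupy $O_\eps(\log(2K)\log(2C^\star))$ of the dyadic blocks $[2^k,2^{k+1})$ in expectation, and we prove a matching lower bound for all rules. In particular, if $C^\star$ stays bounded, then \eqref{eq:informal} holds for all large $T$.

We also bound the regret at every horizon. One of these bounds keeps the leading term of \eqref{eq:source}, up to an additional $O(\eps C^\star\sqrt T)$, without knowledge of the $B_i$. If the $B_i$ are known, that leading term can be replaced at every horizon by the bound of a single optimal agent. Our gap-dependent remainder can be larger than the one in \eqref{eq:source}. A second lower bound shows that this is the necessary price of the smaller leading term.

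Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} recalls the protocol. The rule and its guarantees are stated in Section~\ref{sec:method}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:agents} treats GP-UCB and Feel-Good Thompson Sampling (FGTS) agents. The proofs are in the appendices.

\paragraph{Notation}
We write $[m]:=\{1,\ldots,m\}$, and $\vee$, $\wedge$ for maximum and minimum. Logarithms without a subscript are natural. A dyadic block is a set of integers of the form $[2^k,2^{k+1})$.

\section{Related Work}\label{sec:related}

The problem is a form of model selection under bandit feedback, a subject developed by \citet{agarwal2017}. Optimistic rules close to Meta-Frieren appear in \citet{arora2021} and \citet{cutkosky2020}. The latter authors handle unknown coefficients through a geometric grid of candidates, which gives regret $\widetilde O((C^\star)^2\sqrt{KT})$ for a known horizon. Regret balancing \citep{abbasi2020,pacchiano2020,cutkosky2021} works with candidate bounds and tests them against the data. Under gap conditions, the last two papers obtain leading terms that are linear in the best valid candidate. These candidates are inputs of the method.

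The closest result to ours is due to \citet{pacchiano2024}. They use essentially the same realized coefficient $C^\star$, need no candidate bounds, and prove $\widetilde O(C^\star K\sqrt T+(C^\star)^2\sqrt{KT})$ at all horizons. \citet{afshar2026} obtain $\widetilde O(C^\star K\sqrt T+\sqrt{KT})$ for the Bayesian regret under a known prior. A quadratic dependence on $C^\star$ is unavoidable in the worst case \citep{marinov2021}, as is the cost of favouring one arm of a bandit \citep{lattimore2015}. These lower bounds choose the instance after the horizon. They leave open at how many horizons a single instance can be difficult.

For a fixed instance, \citet{bibaut2020} attain the rate exponent of the best agent, with known exponents and an instance-dependent constant. They ask for an oracle inequality with leading constant close to one, like those available for cross-validation. Theorem~\ref{th:main} gives one, relative to the envelope $C^\star\sqrt T$ of the best agent's regret. To our knowledge, neither this inequality nor the count of its exceptional horizons was known.

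Several ingredients are borrowed. The elimination test, and the bound on an agent's loss through the last test it passed, follow \citet{pacchiano2020}. The grid of coefficients is as in \citet{cutkosky2020}. Playing the simplest unrejected model is the strategy of \citet{foster2019}. Our graded exploration budgets are in the spirit of Hyperband \citep{li2018}, and the use of randomization to replace $K$ by $\log K$ is familiar from paging \citep{fiat1991}. The counting step uses the covering argument behind the Hardy--Littlewood maximal inequality.

\section{The Two-Stage Learning Problem}\label{sec:problem}

We use the framework of \citet{arsenyan2026}. Index $i\in[K]$ has a context space $\mathfrak C_i$ with distribution $P_i$, an action space $\mathfrak X_i$, and a mean reward function $f_i$ on $\mathfrak X_i\times\mathfrak C_i$. The functions $f_i$ are deterministic or drawn before the first round.

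\begin{tcolorbox}
In round $t=1,2,\ldots$:
\begin{enumerate}\itemsep=0pt
\item Using the history, the meta-learner picks $I_t\in[K]$.
\item Agent $I_t$ sees a context $\mathbf C_t\sim P_{I_t}$ and picks $\mathbf X_t\in\mathfrak X_{I_t}$.
\item A reward $R_t$ with conditional mean $f_{I_t}(\mathbf X_t,\mathbf C_t)$ is observed.
\end{enumerate}
\end{tcolorbox}

\paragraph{Regret definition}
Let $f_i^\star(\mathbf c):=\max_{\mathbf x}f_i(\mathbf x,\mathbf c)$ and $\mu_i:=\int f_i^\star\,\mathrm dP_i$. Set $\mu^\star:=\max_i\mu_i$, $\Delta_i:=\mu^\star-\mu_i$ and $\Iopt:=\{i:\Delta_i=0\}$. The smallest positive gap is $\Delta_{\min}$. We write $N_i(t)$ for the number of visits to $i$ in the first $t$ rounds, and $(\mathbf C_{i,n},\mathbf X_{i,n},R_{i,n})$ for the data of the $n$th visit. The within-index regret and the total regret are
\[
\Reg_{i,n}:=\sum_{m=1}^n\big(f_i^\star(\mathbf C_{i,m})-f_i(\mathbf X_{i,m},\mathbf C_{i,m})\big),
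\qquad
\Reg(T):=\sum_{i=1}^K\big(N_i(T)\Delta_i+\Reg_{i,N_i(T)}\big).
\]
One visit to each index costs at most
\[
\Gamma:=\sum_{i=1}^K\Big(\Delta_i+\sup_{\mathbf x,\mathbf c}\big(f_i^\star(\mathbf c)-f_i(\mathbf x,\mathbf c)\big)\Big).
\]
The meta-learner does not need to know $\Gamma$.

\paragraph{Local agents}
We call the agents \emph{local} if the reward functions and the sequences $(\mathbf C_{i,n},\mathbf X_{i,n},R_{i,n})_{n\ge1}$ can be generated in advance, independently of the meta-learner's randomization. This is the case when each pair evolves only through its own visits and its own randomness. Locality is used only for \eqref{eq:count-local} below. Statements about all $n$ refer to the visits that are defined: every visit for local agents, and the visits actually made otherwise.

\section{Proposed Method and Regret Guarantee}\label{sec:method}

\subsection{Concentration assumption and benchmark}

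Let $\widehat\mu_{i,n}$ be the average of $R_{i,1},\ldots,R_{i,n}$, and fix $\delta\in(0,1)$.

\begin{assumptionC}
The meta-learner knows deterministic radii $\rad_i(n)\ge0$ such that the event
\[
\mathcal E:=\Big\{\big|\widehat\mu_{i,n}-\mu_i+\Reg_{i,n}/n\big|\le\rad_i(n)\ \text{ for all } i,n\Big\}
\]
has probability at least $1-\delta$.
\end{assumptionC}

This follows from the context and noise conditions, (OCR) and (RwN), in Assumption (MF) of \citet{arsenyan2026}. Their third condition, (ALL), adds known nondecreasing functions $B_i$ such that, with probability at least $1-\delta$, the event $\mathcal E$ holds together with $\Reg_{i,n}\le B_i(n)$ for all $i,n$. Our main theorem does not use it.

The method is run with a rate function $\phi:(0,\infty)\to(0,\infty)$ such that, for some $a\in(0,1/2]$,
\begin{equation}\label{eq:rate}
s^a\le\frac{\phi(sx)}{\phi(x)}\le s^{1-a},\qquad s\ge1,\ x>0.
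\end{equation}
The default is $\phi(x)=\sqrt x$, with $a=1/2$. Any power $x^p$ with $0<p<1$ is also allowed. We set $\phi(0):=0$ and $\psi(x):=\phi(x)/x$. The ratio $\psi(x)/\psi(sx)$ obeys the same bounds \eqref{eq:rate}, so $\psi$ decreases continuously from $\infty$ to $0$.

Our benchmark is the smallest realized coefficient,
\begin{equation}\label{eq:Cstar}
C^\star(T):=1\vee\min_{i\in[K]}\ \max_{n\le T}\ \frac{n\Delta_i+\Reg_{i,n}+2n\,\rad_i(n)}{\phi(n)} .
\end{equation}
It is unknown to the meta-learner and may grow with $T$. If the bounds $B_i$ are valid and $(B_i(n)+2n\,\rad_i(n))/\phi(n)$ is nondecreasing, then
\begin{equation}\label{eq:CvsB}
C^\star(T)\phi(T)\le\phi(T)\vee\min_{i\in\Iopt}\big(B_i(T)+2T\rad_i(T)\big).
\end{equation}

\subsection{The Ranked Elimination rule}

Fix $\eps\in(0,1/2]$. A \emph{claim} is a pair $h=(i_h,c_h)\in[K]\times[1,\infty)$. It stands for the assertion that index $i_h$ loses at most $c_h\phi(n)$ against $\mu^\star$ in its first $n$ visits. The method works with a list of claims, whose order $\preceq$ makes $c_h$ nondecreasing. The \emph{default list} consists of all pairs $(i,(1+\eps)^l)$ with $l=0,1,\ldots$ It is sorted by the level $l$ and, within each level, by one uniformly random permutation of $[K]$.

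Let $\lmu_{i,n}:=\widehat\mu_{i,n}-\rad_i(n)$ and define
\[
L_t:=\max_{i\in[K]}\ \max_{1\le n\le N_i(t-1)}\lmu_{i,n},
\qquad
U_h(n):=\min_{1\le m\le n}\big\{\lmu_{i_h,m}+c_h\psi(m)\big\}+\eps c_h\psi(n).
\]
Claim $h$ is \emph{active} in round $t>K$ if $U_h(N_{i_h}(t-1))\ge L_t$. Since $U_h$ is decreasing and $L_t$ is nondecreasing, an inactive claim stays inactive.

After one visit to each index, time is split into epochs. Epoch $j\ge0$ consists of the $2^j$ rounds $K+2^j,\ldots,K+2^{j+1}-1$. Let $\mathcal A_j$ be the set of claims active in its first round, and $c_{(j)}$ their smallest coefficient. The \emph{rank} and the \emph{quota} of $h\in\mathcal A_j$ are
\[
\rho_j(h):=\frac1{c_{(j)}}\sum_{h'\in\mathcal A_j,\ h'\preceq h}c_{h'},
\qquad
m_j(h):=\big\lfloor q(\rho_j(h))^{1/a}\,2^j\big\rfloor,
\qquad\text{where }
q(\rho):=\frac{\eps}{\rho(1+\log\rho)^2}.
\]
They remain fixed during the epoch, and only finitely many quotas are positive.

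\begin{tcolorbox}
\textbf{Ranked Elimination.} Visit each index once. Then, in each round $t$ of epoch $j=0,1,\ldots$:
\begin{enumerate}\itemsep=0pt
\item If some active claim $h$ has $N_{i_h}(t-1)<m_j(h)$, take the first such claim (\emph{exploration round}).
\item Otherwise, take the first active claim $h$ (\emph{exploitation round}).
\item Select $I_t=i_h$.
\end{enumerate}
\end{tcolorbox}

The default list always contains an active claim. With a finite list, we select index $1$ if none is left. Agents are never restarted or duplicated, since all claims about an index share its observations.

\subsection{Regret bounds}

Let $Q(\rho):=q(\rho)^{1-1/a}$. For $G>0$, let $Y(G):=y\Delta_{\min}$, where $y$ solves $16G\psi(y)=\Delta_{\min}$, and let $Y(G):=0$ if all indices are optimal. This quantity plays the role of $\bar n_i\Delta_i$ in \eqref{eq:source}.

\begin{theorem}\label{th:main}
Suppose that Assumption (C) holds, and run Ranked Elimination with the default list. There is a constant $A$, depending only on $a$, such that the following statements hold on $\mathcal E$.

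\emph{(a)} Call a horizon $T$ \emph{exceptional} if it violates
\begin{equation}\label{eq:oracle}
\Reg(T)\le(1+A\eps)\,C^\star(T)\,\phi(T)+\Gamma .
\end{equation}
Let $\Exc(\bar T)$ be the number of dyadic blocks that contain an exceptional $T\le\bar T$, and let $A_\eps:=A\eps^{-1}\log(1/\eps)$. For every $\bar T$,
\begin{equation}\label{eq:count-general}
\Exc(\bar T)\le A_\eps\,K\log\big(2C^\star(\bar T)\big).
\end{equation}
If the agents are local, the expectation over the random permutation alone satisfies
\begin{equation}\label{eq:count-local}
\mathbb E_{\mathrm{perm}}\big[\Exc(\bar T)\big]\le A_\eps\log(2K)\log\big(2C^\star(\bar T)\big).
\end{equation}

\emph{(b)} For every $T$, with $G(T):=2C^\star(T)\,Q(3KC^\star(T)/\eps)$,
\begin{align}
\Reg(T)&\le A\,G(T)\phi(T)+\Gamma,\label{eq:gapfree}\\
\Reg(T)&\le\sum_{i\in\Iopt}\Reg_{i,N_i(T)}+A\eps\,C^\star(T)\phi(T)+A\,Y(G(T))+\Gamma.\label{eq:gapdep}
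\end{align}
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. By \eqref{eq:CvsB}, part (a) replaces the sum over optimal indices in \eqref{eq:source} by a minimum, and removes the inverse gaps. The exceptional set is small on the logarithmic time scale. It is finite if $C^\star$ is bounded. If $C^\star$ grows polylogarithmically, it meets $O(\log\log\bar T)$ of the roughly $\log_2\bar T$ blocks below $\bar T$.

Part (b) covers the exceptional horizons as well. The first sum in \eqref{eq:gapdep} is at most the leading term of \eqref{eq:source} for any valid $B_i$. For $\phi(x)=\sqrt x$,
\[
G(T)=\frac{6KC^\star(T)^2}{\eps^2}\log^2\frac{3eKC^\star(T)}{\eps},
\qquad Y(G)=\frac{256\,G^2}{\Delta_{\min}}.
\]
These remainders do not involve the learning speeds of the other agents, which may even have linear regret.

When the bounds $B_i$ are known, one claim per index suffices, and no horizon has to be excluded.

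\begin{theorem}\label{th:known}
Suppose that Assumption (MF) holds, and let $c_i\ge1$ satisfy $B_i(n)+2n\,\rad_i(n)\le c_i\phi(n)$ for all $n$. Run Ranked Elimination with the $K$ claims $(i,c_i)$. Let $(i^\circ,c^\circ)$ be the first claim with an optimal index, so that $c^\circ=\min_{i\in\Iopt}c_i$. With probability at least $1-\delta$, for all $T$,
\[
\Reg(T)\le B_{i^\circ}(T)+A\eps\,c^\circ\phi(T)+A\,Y\big(c^\circ Q(Kc^\circ)\big)+\Gamma,
\]
where $A$ depends only on $a$.
\end{theorem}

The difference from \eqref{eq:source} reflects the behaviour of the two rules. Consider a noiseless instance in which all indices are optimal, $\Reg_{i,n}=C_i\sqrt n$ with $C_i\ge1$, and $B_i(n)=2C_i\sqrt n$. Meta-Frieren maximizes $\widehat\mu_{i,n}+B_i(n)/n=\mu^\star+C_i/\sqrt n$. It therefore allocates visits asymptotically in proportion to $C_i^2$, and its regret is equivalent to $(T\sum_iC_i^2)^{1/2}$. Without knowing the $C_i$, Ranked Elimination has regret at most $(1+A\eps)\min_iC_i\sqrt T+\Gamma$ for all large $T$. The asymptotic ratio is at least $\sqrt K/(1+A\eps)$, and it can be arbitrarily large even for $K=2$.

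\section{Lower Bounds}\label{sec:lower}

In this section $\phi(x)=\sqrt x$. The instances have no contexts and no noise, so $\rad_i\equiv0$, and their agents are deterministic and local. A meta-learner is any possibly randomized rule that selects indices from the history. Both results are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:count-lower}
Let $\lambda\ge1$ be an integer, $\nu:=16\lambda^2$, $K\ge\nu$ and $C\ge2$. Set
\[
P:=\lfloor\log_\nu K\rfloor\,\big(1+\lfloor2\log_\nu(C/2)\rfloor\big).
\]
For every meta-learner and every $T_0$, there are horizons $T_1,\ldots,T_P\ge T_0$ in distinct dyadic blocks, and an instance with rewards in $[0,1]$, $\Iopt=[K]$ and $\sup_TC^\star(T)\le C$, such that
\[
\mathbb E\,\#\big\{p\in[P]:\ \Reg(T_p)\ge\lambda\,C^\star(T_p)\sqrt{T_p}\big\}\ge 3P/4 .
\]
\end{theorem}

Thus, for fixed $\eps$ and $K$ larger than a constant, the product of logarithms in \eqref{eq:count-local} has the optimal order. This remains true if $1+A\eps$ is replaced by any constant. Since $T_0$ is arbitrary and all gaps vanish, the exceptional set cannot be traded for an additive term that depends on $K$, $C$ and the gaps.

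The next result is a variant of the trade-offs of \citet{lattimore2015} and \citet{marinov2021}. For $C\ge1$, define a reference instance with action space $[-C,1]$ and $f_i(x)=x\wedge0$ for all $i$. Agent $1$ always plays $0$. Each other agent plays $-C(\sqrt n-\sqrt{n-1})$ at its $n$th visit. Here $C^\star\equiv1$ and $\Gamma=KC$.

\begin{theorem}\label{th:price}
Let $K\ge2$, $\lambda\ge1$ and $T\ge K^2C^4$. Suppose that a meta-learner satisfies $\Reg(T)\le\lambda\sqrt T$ with probability at least $1/2$ on the reference instance. Then there is an instance with one optimal index, all other gaps equal to some $\Delta\in(0,1]$, $\Reg_{1,n}\equiv0$ and $\Reg_{i,n}\le2C\sqrt n$ for all $i,n$, on which, with probability at least $1/4$,
\[
\Reg(T)\ge\frac{KC^2\sqrt T}{6\lambda}\ \vee\ \frac{K^2C^4}{36\lambda^2\Delta}.
\]
\end{theorem}

Inequality \eqref{eq:oracle} on the reference instance gives $\Reg(T)\le(2+A\eps)\sqrt T$. So, for fixed $\eps$, a rule that satisfies it cannot improve the orders of $G(T)$ and $Y(G(T))$ by more than logarithmic factors. The bounds $B_1(n)=\sqrt n$ and $B_i(n)=2C\sqrt n$ for $i\ge2$ are valid on both instances. Hence, even with known bounds, no rule combines our leading term with the remainder of \eqref{eq:source}, which is of order $KC^2/\Delta$ here.

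\section{GP-UCB and FGTS Agents}\label{sec:agents}

We take $\phi(x)=\sqrt x$, $\alpha:=\delta/(3K)$ and $\pi_n:=\pi^2n^2/3$. The agents below use only their own observations. They are therefore local when each environment generates its contexts and noise on its own clock.

\paragraph{GP-UCB}
Suppose that $f_i$ has norm at most $b$ in the reproducing kernel Hilbert space of a kernel bounded by one, and that the noise is conditionally $\sigma$-sub-Gaussian. Let $\gamma_{i,n}$ be the maximum information gain, $\mathsf C_\sigma:=8/\log(1+\sigma^{-2})$ and $\beta_{i,n}:=(b+\sqrt{2\gamma_{i,n}+2\log(1/\alpha)})^2$. For GP-UCB agents with exploration parameter $\beta_{i,n}$, \citet[Section~5.2]{arsenyan2026} verify (MF) with
\[
B_i(n)=\sqrt{\mathsf C_\sigma n\beta_{i,n}\gamma_{i,n}},
\qquad
\rad_i(n)=(\sigma+b)\sqrt{2\log(\pi_n/\alpha)/n}.
\]
By \eqref{eq:CvsB} and Theorem~\ref{th:main}, with probability at least $1-\delta$, every non-exceptional horizon satisfies
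\[
\Reg(T)\le(1+A\eps)\sqrt T\Big(\min_{i\in\Iopt}\sqrt{\mathsf C_\sigma\beta_{i,T}\gamma_{i,T}}
+(\sigma+b)\sqrt{8\log(\pi_T/\alpha)}+1\Big)+4bK .
\]
For squared-exponential kernels, $\gamma_{i,n}$ is polylogarithmic \citep[Theorem~5]{srinivas2010}, so $\Exc(\bar T)=O(\log\log\bar T)$ for fixed problem parameters. The meta-learner does not evaluate any information gain.

\paragraph{FGTS}
Consider FGTS agents \citep{zhang2022} with well-specified linear models of dimensions $d_i$, predictions in $[0,1]$ and sub-Gaussian noise. \citet[Sections~6.3--6.4]{arsenyan2026} verify (MF) with $B_i(n)=\widetilde O(d_i\sqrt n)$ and $\rad_i(n)=\widetilde O(1/\sqrt n)$. The leading term of \eqref{eq:source} is then $\widetilde O((T\sum_{i\in\Iopt}d_i^2)^{1/2})$. Theorem~\ref{th:main} gives $\widetilde O(\min_{i\in\Iopt}d_i\sqrt T)+2K$ for all $T\le\bar T$ outside $O(\log\log\bar T)$ dyadic blocks.

\section*{Conclusion}

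A meta-learner that has no regret bounds for its agents can match the regret envelope of the best one up to a factor $1+\eps$, except on a set of horizons whose optimal size is of order $\log K\log C^\star$ dyadic blocks. The larger regret on that set is also unavoidable. We have not determined the best dependence on $\eps$, or whether the logarithmic factors in $G(T)$ are needed. The rate function must also be chosen in advance. If the best agent's regret exceeds it by a power of $T$, Theorem~\ref{th:main} remains true, but its count of exceptional blocks may be uninformative.

\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

We work on $\mathcal E$. The letter $A$ denotes a constant that depends only on $a$ and may change from line to line. For $T\le K$ we have $\Reg(T)\le\Gamma$, so we consider only $T>K$. Sections~\ref{app:prelim} and~\ref{app:epoch} apply to any list of claims.

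\subsection{Lifetimes and budgets}\label{app:prelim}

Let $D_{i,n}:=n(\mu^\star-\lmu_{i,n})$ and $D_{i,0}:=0$. For visits that are not defined, set $\lmu_{i,n}:=\mu^\star$, so that $D_{i,n}=0$. For all other visits, the definition of $\mathcal E$ gives
\begin{equation}\label{eq:D}
n\Delta_i+\Reg_{i,n}\le D_{i,n}\le n\Delta_i+\Reg_{i,n}+2n\,\rad_i(n).
\end{equation}
In particular, $D_{i,n}\ge0$ and $L_t\le\mu^\star$. Define the \emph{lifetime} of a claim by
\[
\theta_h:=\inf\{n\ge1:U_h(n)<\mu^\star\},\qquad \inf\varnothing:=\infty .
\]
The definition of $U_h$ gives the following three facts.
\begin{itemize}\itemsep=0pt
\item[(F1)] If $n<\theta_h$, then $D_{i_h,n}\le(1+\eps)c_h\phi(n)$. Claim $h$ is active as long as $N_{i_h}(t-1)<\theta_h$.
\item[(F2)] If $D_{i_h,n}\le c_h\phi(n)$ for all $n\le T$, then $\theta_h>T$.
\item[(F3)] If $h$ is active in round $t$ and $n=N_{i_h}(t-1)$, then $D_{i_h,n}\le2c_h\phi(n)+n(\mu^\star-L_t)$.
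\end{itemize}
By (F2), \eqref{eq:Cstar} and \eqref{eq:D}, the default list contains, for each $T$, a claim $h$ with
\begin{equation}\label{eq:goodclaim}
\theta_h>T\qquad\text{and}\qquad c_h\le(1+\eps)C^\star(T).
\end{equation}

The function $q$ is decreasing on $[1,\infty)$, with $q(1)=\int_1^\infty q=\eps$. Using $(1+\log\rho)^2\le2\rho$, $\eps\le1/2$ and $a\le1/2$, we get
\begin{equation}\label{eq:q}
q(\rho)\ge\frac{\eps}{2\rho^2},\qquad 2\rho\le Q(\rho)\le\Big(\frac{2\rho^2}{\eps}\Big)^{1/a}.
\end{equation}
The first claim of $\mathcal A_j$ has rank $1$, and each later claim $h$ increases the rank by $c_h/c_{(j)}$. Comparison with the integral gives $\sum_{h\in\mathcal A_j}c_h\,q(\rho_j(h))\le2\eps c_{(j)}$. By \eqref{eq:rate}, $\phi(m_j(h))\le q(\rho_j(h))\phi(2^j)$. Since $c_h\ge c_{(j)}$ and $q^{1/a}\le\eps^{1/a-1}q$, we obtain
\begin{equation}\label{eq:budget}
\sum_{h\in\mathcal A_j}c_h\phi(m_j(h))\le2\eps c_{(j)}\phi(2^j),
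\qquad
\sum_{h\in\mathcal A_j}m_j(h)\le2\eps^{1/a}2^j<2^j .
\end{equation}
Each epoch therefore contains an exploitation round. It follows that every claim in $\mathcal A_{j+1}$ has met its quota for epoch $j$. We will also use the following consequence of \eqref{eq:rate}:
\begin{equation}\label{eq:geom}
\sum_{j\ge0:\ 2^j\le y}\phi(2^j)\le\frac{\phi(y)}{1-2^{-a}},\qquad y>0.
\end{equation}

\subsection{Progress and loss in one epoch}\label{app:epoch}

Fix a horizon $T$ in epoch $k$ and a claim $g$ with $\theta_g>T\wedge2^{k+1}$. Since $N_i(T)\le T\wedge2^{k+1}$ for all $i$, claim $g$ is active up to round $T$. For $0\le j\le k$, write
\[
\rho_j:=\rho_j(g),\qquad e_j:=\mu^\star-L_{K+2^j},
\]
and set $\rho_{-1}:=\rho_0$. The sequence $(\rho_j)$ is nonincreasing, and $c_{(j)}\le c_g\le\rho_jc_{(j)}$.

The first lemma shows that, when $g$ has small rank, $\mu^\star$ is estimated accurately and the short-lived claims before $g$ are removed.

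\begin{lemma}\label{lem:progress}
\emph{(i)} For $0\le j\le k$, we have $e_j\le8c_gQ(\rho_{j-1})\psi(2^j)$.

\emph{(ii)} For $0\le j<k$, every $h\in\mathcal A_{j+1}$ with $h\preceq g$ satisfies $\theta_h\ge2^{j-1}\big(\eps^2/(6\rho_j^3)\big)^{1/a}$.
\end{lemma}

\begin{proof}
By (F1), $e_0\le D_{i_g,1}\le2c_g\psi(1)$, which proves (i) for $j=0$. Let $0\le j<k$ and $x:=q(\rho_j)^{1/a}2^{j-1}$. Take $h\in\mathcal A_{j+1}$ with $h\preceq g$, and let $n$ be the visit count of $i_h$ at the end of epoch $j$. As $\rho_j(h)\le\rho_j$ and $h$ has met its quota, $n\ge1\vee\lfloor2x\rfloor\ge x$. For $h=g$, fact (F1) then gives
\[
e_{j+1}\le2c_g\psi(x)\le2c_g(2^{j+1}/x)^{1-a}\psi(2^{j+1})\le8c_gQ(\rho_j)\psi(2^{j+1}).
\]
This proves (i).

By \eqref{eq:q}, part (ii) follows from $\theta_h\ge x(\eps/(3\rho_j))^{1/a}$. This is clear if $\theta_h\ge x$. Otherwise $\theta_h<x\le n$ and, since $h$ is active,
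\[
\mu^\star-e_{j+1}\le U_h(n)\le U_h(\theta_h)-\eps c_h\big(\psi(\theta_h)-\psi(n)\big)
<\mu^\star-\eps c_h\big(\psi(\theta_h)-\psi(x)\big).
\]
Hence $\eps c_h\psi(\theta_h)\le e_{j+1}+\eps c_h\psi(x)\le3c_g\psi(x)$. Using $c_g\le\rho_jc_h$, we conclude that $(x/\theta_h)^a\le\psi(\theta_h)/\psi(x)\le3\rho_j/\eps$.
\end{proof}

Let $n_i:=N_i(T)-1$. Separating the last visit to each index and using \eqref{eq:D}, we have
\begin{equation}\label{eq:lastvisit}
\Reg(T)\le\sum_{i=1}^KD_{i,n_i}+\Gamma .
\end{equation}
Let $\mathcal J_j'$ be the set of indices whose last visit up to $T$ is an exploration round of epoch $j$. Define $\mathcal J_j''$ likewise for exploitation rounds, and let $\mathcal J_j:=\mathcal J_j'\cup\mathcal J_j''$. An index outside all these sets has $n_i=0$. For $i\in\mathcal J_j$, let $h(i)\in\mathcal A_j$ be the claim used at the last visit. Different indices have different claims. By (F3),
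\begin{equation}\label{eq:oneindex}
D_{i,n_i}\le2c_{h(i)}\phi(n_i)+n_ie_j,\qquad i\in\mathcal J_j .
\end{equation}
For $i\in\mathcal J_j'$ we have $n_i<m_j(h(i))$, so \eqref{eq:budget} yields
\begin{equation}\label{eq:explore}
\sum_{i\in\mathcal J_j'}c_{h(i)}\phi(n_i)\le2\eps c_g\phi(2^j),
\qquad
\sum_{i\in\mathcal J_j'}n_i\le2\eps^{1/a}2^j .
\end{equation}

\begin{lemma}\label{lem:loss}
For $0\le j\le k$, we have $\sum_{i\in\mathcal J_j}D_{i,n_i}\le19\,c_gQ(\rho_{j-1})\phi(2^j)$.
\end{lemma}

\begin{proof}
For $i\in\mathcal J_j''$ we have $h(i)\preceq g$, because $g$ is active. Thus $\sum_{i\in\mathcal J_j''}c_{h(i)}\le\rho_jc_g$. Moreover, $\sum_{i\in\mathcal J_j}n_i\le2^{j+1}$ and $\phi(2^{j+1})\le2\phi(2^j)$. Summing \eqref{eq:oneindex} and using \eqref{eq:explore} gives
\[
\sum_{i\in\mathcal J_j}D_{i,n_i}\le(4\eps+4\rho_j)c_g\phi(2^j)+2^{j+1}e_j .
\]
By \eqref{eq:q}, $4\eps+4\rho_j\le6\rho_j\le3Q(\rho_{j-1})$. By Lemma~\ref{lem:progress}(i), the last term is at most $16c_gQ(\rho_{j-1})\phi(2^j)$.
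\end{proof}

\subsection{Proofs of Theorem~\ref{th:main}(b) and Theorem~\ref{th:known}}

Keep the notation of Section~\ref{app:epoch}, and let $G\ge c_gQ(\rho_0)$. We first show that
\begin{equation}\label{eq:subopt}
\sum_{i\notin\Iopt}D_{i,n_i}\le A\eps c_g\phi(T)+A\,Y(G).
\end{equation}
We may assume that some index is suboptimal. Let $y$ solve $16G\psi(y)=\Delta_{\min}$, so that $Y(G)=16G\phi(y)$. By Lemma~\ref{lem:loss} and \eqref{eq:geom}, the sets $\mathcal J_j$ with $2^j\le y$ contribute at most $AG\phi(y)$.

If $2^j>y$, Lemma~\ref{lem:progress}(i) gives $e_j\le\Delta_{\min}/2$. For a suboptimal $i\in\mathcal J_j$, inequality \eqref{eq:D} then gives $n_ie_j\le D_{i,n_i}/2$, and \eqref{eq:oneindex} becomes $D_{i,n_i}\le4c_{h(i)}\phi(n_i)$. By \eqref{eq:explore} and \eqref{eq:geom}, such indices in the sets $\mathcal J_j'$ contribute at most $A\eps c_g\phi(T)$. Such an index in $\mathcal J_j''$ satisfies
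\[
\Delta_{\min}\le D_{i,n_i}/n_i\le4c_g\psi(n_i)\le16G\psi(n_i),
\]
so $n_i\le y$. The corresponding claims are distinct members of $\mathcal A_0$ with $h(i)\preceq g$. Over all epochs, they contribute at most $4\rho_0c_g\phi(y)\le2G\phi(y)$. This proves \eqref{eq:subopt}.

For Theorem~\ref{th:main}(b), let $g$ satisfy \eqref{eq:goodclaim}. Summing the coefficients over the levels up to that of $g$ gives
\[
\rho_0\le Kc_g(1+\eps)/\eps\le3KC^\star(T)/\eps,
\]
so $G(T)\ge c_gQ(\rho_0)$. Now \eqref{eq:gapfree} follows from \eqref{eq:lastvisit}, Lemma~\ref{lem:loss} and \eqref{eq:geom}. To obtain \eqref{eq:gapdep}, separate the last visits of the suboptimal indices only, and apply \eqref{eq:subopt}.

For Theorem~\ref{th:known}, work on the event where $\mathcal E$ and all the bounds $B_i$ hold. Every optimal index then has $D_{i,n}\le c_i\phi(n)$ for all $n$. Thus $g:=(i^\circ,c^\circ)$ has infinite lifetime, and $\rho_0\le Kc^\circ$. The claims of the other optimal indices come after $g$, so they are never used in exploitation rounds. By \eqref{eq:explore} and \eqref{eq:geom},
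\[
\sum_{i\in\Iopt\setminus\{i^\circ\}}D_{i,n_i}\le A\eps c^\circ\phi(T).
\]
Index $i^\circ$ has regret at most $B_{i^\circ}(T)$. Adding \eqref{eq:subopt} and the cost of the last visits completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:main}(a)}

For $u\in\mathbb Z$, let $g_u$ be the first claim of the default list with lifetime larger than $2^u$, and let $l_u$ be its level. Both are nondecreasing in $u$. For $u\le v$, define
\[
M(u,v):=\frac1{c_{g_u}}\sum_{h\preceq g_v,\ \theta_h>2^u}c_h .
\]
Then $M(u,v)=1$ if $g_u=g_v$, and $M(u,v)\ge2$ otherwise. Set
\[
\kappa:=\frac{a^2}8,\qquad
\ell:=7+\Big\lceil\frac2a\log_2\frac6{\eps^2}\Big\rceil,\qquad
r_1:=\Big\lceil\frac2a\Big(2+\frac1a\Big)\log_2\frac1\eps\Big\rceil,\qquad
r_0:=2(r_1+1)+\ell,
\]
so that $r_0\le A\log(1/\eps)$. We say that epoch $k$ is \emph{regular} if, with $v:=k+1$,
\begin{equation}\label{eq:regular}
M(v-r_0,v)=1\qquad\text{and}\qquad M(v-r,v)\le2^{\kappa r}\quad\text{for all integers }r\ge1 .
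\end{equation}
Steps 1 and 2 prove \eqref{eq:oracle} in regular epochs. Steps 3 and 4 count the other epochs.

\paragraph{Step 1: the rank falls to one}
Let $T$ lie in a regular epoch $k$, and apply Section~\ref{app:epoch} with $g:=g_v$. By \eqref{eq:regular}, $g=g_k$. As $2^k\le T$, \eqref{eq:goodclaim} gives $c_g\le(1+\eps)C^\star(T)$. Let $d_j:=2(v-j)+\ell$. We show by induction that, for $0\le j\le k$,
\begin{equation}\label{eq:induction}
\theta_h>2^{v-d_j}\qquad\text{for all }h\in\mathcal A_j\text{ with }h\preceq g .
\end{equation}
Under \eqref{eq:induction}, the first claim of $\mathcal A_j$ does not precede $g_{v-d_j}$, and therefore
\begin{equation}\label{eq:rankbound}
\rho_j\le M(v-d_j,v)\le2^{\kappa d_j}.
\end{equation}
For $j=0$, statement \eqref{eq:induction} holds because $v-d_0<0$. Suppose that it holds for some $j<k$, and take $h\in\mathcal A_{j+1}$ with $h\preceq g$. By Lemma~\ref{lem:progress}(ii), \eqref{eq:rankbound} and $3\kappa/a\le1/2$,
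\[
\log_2\theta_h\ge j-1-\frac{\ell-7}2-\frac{d_j}2=2j-v-\ell+\frac52>v-d_{j+1}.
\]
This completes the induction. If $j\ge v-r_1-1$, then $d_j\le r_0$, so $g_{v-d_j}=g$ and \eqref{eq:rankbound} gives $\rho_j=1$.

\paragraph{Step 2: the regret in a regular epoch}
First consider the epochs $j\ge v-r_1$. Here $\rho_{j-1}=\rho_j=1$. All their exploitation rounds up to $T$ use $g$, so $\mathcal J_j''\subseteq\{i_g\}$. By (F1), index $i_g$ contributes at most $(1+\eps)c_g\phi(T)$ to \eqref{eq:lastvisit}. By \eqref{eq:oneindex}, \eqref{eq:explore} and Lemma~\ref{lem:progress}(i),
\[
\sum_{i\in\mathcal J_j'}D_{i,n_i}\le4\eps c_g\phi(2^j)+2\eps^{1/a}2^j\cdot8c_g\eps^{1-1/a}\psi(2^j)=20\eps c_g\phi(2^j).
\]
By \eqref{eq:geom}, these terms sum to at most $A\eps c_g\phi(T)$.

Next consider the epochs $0\le j<v-r_1$. We have $\rho_{j-1}\le2^{\kappa d_{j-1}}$, also for $j=0$. The definition of $\ell$ gives $2^{a\ell/4}\le A/\eps$. Hence, by \eqref{eq:q},
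\[
Q(\rho_{j-1})\le(2/\eps)^{1/a}\,2^{ad_{j-1}/4}\le A\eps^{-1-1/a}\,2^{a(v-j)/2}.
\]
By \eqref{eq:rate}, $\phi(2^j)\le2\cdot2^{-a(v-j)}\phi(T)$. Lemma~\ref{lem:loss} and the definition of $r_1$ now give
\[
\sum_{0\le j<v-r_1}\ \sum_{i\in\mathcal J_j}D_{i,n_i}
\le A\eps^{-1-1/a}\,2^{-ar_1/2}\,c_g\phi(T)\le A\eps c_g\phi(T).
\]
Inserting these estimates into \eqref{eq:lastvisit} proves \eqref{eq:oracle}.

\paragraph{Step 3: counting with a potential}
\begin{lemma}\label{lem:count}
Let $V\ge0$, and let $(\Psi_u)_{u\le V}$ be a deterministic nondecreasing sequence that vanishes for $u<0$. Suppose that $\mathbb E[M(u,v)]\le2^{\Psi_v-\Psi_u}$ for all $u\le v\le V$. Then the expected number of irregular epochs $k<V$ is at most $(r_0+A)\Psi_V$.
\end{lemma}

\begin{proof}
Write $w(v,r):=\Psi_v-\Psi_{v-r}$. Each increment of $\Psi$ occurs in $w(v,r)$ for at most $r$ values of $v$, so
\begin{equation}\label{eq:telescope}
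\sum_{v=1}^Vw(v,r)\le r\Psi_V .
\end{equation}
Since $M=1$ or $M\ge2$, Markov's inequality for $M-1$ gives
\[
\mathbb P\big(M(v-r_0,v)>1\big)\le1\wedge\big(2^{w(v,r_0)}-1\big)\le w(v,r_0).
\]
So the first condition in \eqref{eq:regular} fails for at most $r_0\Psi_V$ values of $v\in[V]$ in expectation.

Call $v\in[V]$ \emph{steep} if $w(v,r)>\kappa r/2$ for some $r\ge1$. Take the largest steep $v$ and such an $r$, and select the interval $(v-r,v]$. Repeat with the largest steep point not exceeding $v-r$, and so on. The selected intervals are disjoint and cover all steep points. The length of each is at most $2/\kappa$ times the increase of $\Psi$ over it. Hence there are at most $2\Psi_V/\kappa$ steep points.

Suppose that $v$ is not steep, and put $z:=\kappa r/2$ and $w:=w(v,r)\le z$. By convexity, $2^w-1\le(w/z)(2^z-1)$. Markov's inequality yields
\[
\mathbb P\big(M(v-r,v)>2^{\kappa r}\big)\le\frac{2^w-1}{2^{2z}-1}\le\frac{2\,w(v,r)}{\kappa r}\,2^{-\kappa r/2}.
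\]
Summing over $v$ with \eqref{eq:telescope}, and then over $r\ge1$, gives at most $A\Psi_V$.
\end{proof}

\paragraph{Step 4: choice of the potential}
Let $\bar T$ lie in epoch $V$. Then $2^V\le\bar T$, and \eqref{eq:goodclaim} implies
\begin{equation}\label{eq:levels}
l_V+1\le A\eps^{-1}\log\big(2C^\star(\bar T)\big).
\end{equation}
By Step 2, an exceptional $T\le\bar T$ lies in epoch $V$ or in an irregular epoch $k<V$. Each epoch meets at most two dyadic blocks, so
\begin{equation}\label{eq:blocks}
\Exc(\bar T)\le2+2\,\#\{k<V:\text{epoch $k$ is irregular}\}.
\end{equation}

Suppose first that the agents are local, and condition on the reward functions and the sequences generated in advance. The lifetimes are then fixed, while the permutation is still uniform. Let $K_u$ be the number of claims of level $l_u$ with lifetime larger than $2^u$. Neither $l_u$ nor $K_u$ depends on the permutation. Set
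\[
\Psi_u:=2l_u\log_2(2K)+\log_2(K/K_u),
\]
which is nondecreasing and vanishes for $u<0$. If $l_u=l_v$, then $M(u,v)$ is the position of the first of $K_v$ marked elements in a uniform ordering of $K_u$ elements. Its mean is $(K_u+1)/(K_v+1)\le K_u/K_v=2^{\Psi_v-\Psi_u}$. If $p:=l_v-l_u\ge1$, then
\[
M(u,v)\le K2^{p+1}\le(4K)^p\le(4K^2)^p/K\le2^{\Psi_v-\Psi_u}.
\]
Thus Lemma~\ref{lem:count} applies, with $\Psi_V\le2(l_V+1)\log_2(2K)$. Together with \eqref{eq:levels} and \eqref{eq:blocks}, this proves \eqref{eq:count-local}.

For general agents, fix the entire outcome and set $\Psi_u:=2\,\#\{h\preceq g_V:\theta_h\le2^u\}$. Given $u\le v\le V$, let $p:=(\Psi_v-\Psi_u)/2$ be the number of claims $h\preceq g_V$ with $2^u<\theta_h\le2^v$. The sum defining $M(u,v)$ has at most $p+1$ terms. For a fixed index, the lifetime is nondecreasing in the coefficient. So the claims with the index of $g_u$ and levels $l_u,\ldots,l_v-1$ are among these $p$ claims, and $l_v-l_u\le p$. Therefore
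\[
M(u,v)\le(p+1)2^p\le4^p=2^{\Psi_v-\Psi_u}.
\]
Lemma~\ref{lem:count} applies without any randomness, with $\Psi_V\le2K(l_V+1)$. This proves \eqref{eq:count-general}.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}

In all instances below, the reward of a round equals the action played. Observing the actions thus gives no additional information.

\subsection{Proof of Theorem~\ref{th:count-lower}}

\paragraph{Step 1: a random instance}
Let $m:=\lfloor\log_\nu K\rfloor$. Divide the phases $p=1,\ldots,P$ into consecutive groups of $m$, numbered from $l=0$. For $p$ in group $l$, set $c_p:=\nu^{l/2}$, so that $1\le c_p\le C/2$. If $p$ is the first phase of its group, let $S_p$ be a uniformly random subset of $[\nu^m]$ of size $\nu^{m-1}$. Otherwise, let $S_p$ be a uniformly random subset of $S_{p-1}$ of size $|S_{p-1}|/\nu$. All these sets are nonempty. Given the earlier sets, each index belongs to $S_p$ with probability at most $1/\nu$.

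Let $Z:=\lceil\nu C^2P^2\rceil$, and define
\[
n_{p+1}:=\nu Z^2n_p,\qquad T_p:=\nu n_p/4,\qquad \eta_p:=c_p/\sqrt{n_p},\qquad \mu:=\sum_{p=1}^P\eta_p .
\]
Choose the integer $n_1\ge T_0$ so large that $\mu\le1$. The $T_p$ lie in distinct dyadic blocks. Set $\tau_{i,p}:=n_p$ if $i\in S_p$, and $\tau_{i,p}:=\nu n_p$ otherwise. Every index has the reward function $f_i(x)=x\wedge\mu$ on $[0,1]$, and so every index is optimal. At its $n$th visit, agent $i$ plays $\sum_p\eta_p\mathbf 1\{n>\tau_{i,p}\}$.

\paragraph{Step 2: the benchmark}
We have $\Reg_{i,n}=\sum_p\eta_p(n\wedge\tau_{i,p})$, that is,
\[
\frac{\Reg_{i,n}}{\sqrt n}=\sum_{p=1}^P\xi_{i,p}\Big(\frac n{\tau_{i,p}}\wedge\frac{\tau_{i,p}}n\Big)^{1/2},
\qquad
\xi_{i,p}:=\begin{cases}c_p,&i\in S_p,\\ \sqrt\nu\,c_p,&i\notin S_p.\end{cases}
\]
A term of this sum is at most $1/P$ unless $\tau_{i,p}\in(n/Z,nZ)$. Since $\tau_{i,p+1}\ge Z^2\tau_{i,p}$, this happens for at most one phase. If $n\le T_p$, that phase is not later than $p$.

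Take $i\in S_p$ and $p'\le p$. If $p'$ is in the group of $p$, then $i\in S_{p'}$ and $\xi_{i,p'}=c_p$. Otherwise $\xi_{i,p'}\le\sqrt\nu\,c_{p'}\le c_p$. Hence $C^\star(T_p)\le c_p+1\le2c_p$. For $p=P$, the same argument applies to all $n$ and gives $\sup_TC^\star(T)\le2c_P\le C$.

\paragraph{Step 3: the regret}
Fix $p$, and condition on $S_1,\ldots,S_{p-1}$ and on the meta-learner's randomization. Run the meta-learner for $T_p$ rounds on the auxiliary rewards $\sum_{p'<p}\eta_{p'}\mathbf 1\{n>\tau_{i,p'}\}$. Let $J$ be the set of indices that it visits more than $n_p$ times. This set is determined by the conditioning, and $|J|\le T_p/n_p=\nu/4$. So $J\cap S_p=\varnothing$ with probability at least $3/4$.

On that event, every visit $(i,n)$ of the auxiliary run has $n\le\tau_{i,p}$, because $T_p\le\nu n_p$. Its auxiliary reward thus equals its true reward. By induction on the rounds, the two runs coincide up to $T_p$. Each round loses at least $\eta_p$, and therefore
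\[
\Reg(T_p)\ge T_p\eta_p=2\lambda c_p\sqrt{T_p}\ge\lambda C^\star(T_p)\sqrt{T_p}.
\]
The expected number of phases with this property is at least $3P/4$. Averaging over the sets shows that the same is true for some fixed choice of $S_1,\ldots,S_P$.\qed

\subsection{Proof of Theorem~\ref{th:price}}

Let $x:=4\lambda^2T/((K-1)C)^2$, $n_0:=\lceil x\rceil$ and $\Delta:=C/\sqrt{n_0}$. Since $x\ge C^2\ge1$, we have $\Delta\le1$ and $n_0\le2x$. Using $K-1\ge K/2$, we get
\begin{equation}\label{eq:Delta}
\Delta\ge\frac{(K-1)C^2}{2\sqrt2\,\lambda\sqrt T}\ge\frac{KC^2}{6\lambda\sqrt T}.
\end{equation}
On the reference instance, $\Reg(T)=C\sum_{i\ge2}\sqrt{N_i(T)}$. When this is at most $\lambda\sqrt T$, at least half of the indices $i\ge2$ have $N_i(T)\le x$. Hence some fixed $i\ge2$ satisfies $\mathbb P(N_i(T)\le n_0)\ge1/4$.

We modify this index only. Its reward function becomes $z\mapsto z\wedge\Delta$. Its agent plays as before during the first $n_0$ visits, and plays $\Delta$ afterwards. Index $i$ is now the only optimal one, all other gaps equal $\Delta$, and
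\[
\Reg_{i,n}=C\sqrt{n\wedge n_0}+\Delta(n\wedge n_0)\le2C\sqrt n .
\]
The two instances produce the same history until visit $n_0+1$ to index $i$. So the event $\{N_i(T)\le n_0\}$ still has probability at least $1/4$. On this event, all rewards up to round $T$ are nonpositive, and $\Reg(T)\ge T\Delta$. By \eqref{eq:Delta}, $T\Delta\ge KC^2\sqrt T/(6\lambda)$ and $T\Delta=T\Delta^2/\Delta\ge K^2C^4/(36\lambda^2\Delta)$.\qed

\end{document}
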